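# LAGRANGE MULTIPLIERS AND SUBGRADIENTS IN ONE PASSAGE TO THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's multiplier rule concerns the minimization of $f_0+\rho\circ F$ over a closed set $X\subset\mathbb R^n$, where $f_0$ and $F$ are $\mathcal C^1$, the function $\rho$ is proper, convex and lower semicontinuous, and the basic constraint qualification holds. In its strongest form the rule assigns multipliers to every subgradient of the essential objective function. That form is customarily reached in several stages, with one limit process built on another.

Here it is proved from the definitions, with one sequence of minimization problems and one convergent subsequence. The argument is a rescaled form of Mordukhovich's metric approximations. For the optimality condition alone no rescaling is needed, and the proof is then a specialization of his method. The converse of the subgradient rule is proved for Clarke regular $X$ and shown to fail for general $X$.

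**Key words.** Lagrange multipliers, normal cones, subgradients, composite optimization, metric approximations.

**AMS subject classifications.** 49J52, 90C30, 90C46

**1. Constrained and composite problems.** Let $X\subset\mathbb R^n$ be closed, let $f_0,f_1,\dots,f_m$ be $\mathcal C^1$ functions on $\mathbb R^n$, and write $F=(f_1,\dots,f_m)$. The usual problem of nonlinear programming with these data is

$$(\mathcal P)\qquad \text{minimize } f_0(x) \text{ over } x\in X \text{ subject to } f_i(x)\begin{cases}\le 0 & \text{for } i=1,\dots,s,\\ =0 & \text{for } i=s+1,\dots,m.\end{cases}$$

Constraints, penalties and pointwise maxima can all be accommodated by a convex, lower semicontinuous function $\rho:\mathbb R^m\to(-\infty,\infty]$ with nonempty domain $D=\{u\mid\rho(u)<\infty\}$. The problem then reads

$$(\overline{\mathcal P})\qquad \text{minimize } f(x)=\begin{cases}f_0(x)+\rho(F(x)) & \text{if } x\in X,\\ \infty & \text{if } x\notin X.\end{cases}$$

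A locally optimal solution is a point at which $f$ is finite and has a local minimum. These assumptions on the data hold throughout. In particular, $X$ need not be convex or regular.

The main result of Rockafellar [1] is a multiplier rule, given for $(\mathcal P)$ in his Theorem 4.2 and for $(\overline{\mathcal P})$ in his Theorem 10.1. His Theorem 10.2 strengthens it by attaching multipliers to an arbitrary subgradient $v$ of $f$. The optimality conditions are the case $v=0$.

We show in §4 that the strongest statement can be proved outright, at hardly more cost than the weakest. Problem $(\mathcal P)$ is treated first, in §3, because the underlying device of Mordukhovich [2], [3] is easiest to see there, but §4 does not depend on it. No result of [1] is used.

Both proofs dispense with steps that penalty proofs require. Only for the general rule of §4, however, do we claim a proof simpler than all the earlier ones known to us. For the case $v=0$ taken by itself, we do not improve on what Mordukhovich's method gives when it is specialized to the present data.

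**2. Subgradients and normals.** The definitions are those of [1], and $|\cdot|$ is the Euclidean norm.

DEFINITION 2.1. Let $g:\mathbb R^n\to(-\infty,\infty]$ be finite at $a$. A vector $v$ is a *regular subgradient* of $g$ at $a$ if

$$g(x)\ge g(a)+\langle v,x-a\rangle+o(|x-a|).$$

It is a *subgradient*, written $v\in\partial g(a)$, if it is the limit of regular subgradients $v^k$ at points $a^k\to a$ with $g(a^k)\to g(a)$.

Normals to a set $C$ are the subgradients of its indicator $\delta_C$, which is $0$ on $C$ and $\infty$ elsewhere. Thus $v$ is a *regular normal* at $a\in C$ if $\langle v,x-a\rangle\le o(|x-a|)$ for $x\in C$. The cone $N_C(a)$ consists of the limits of regular normals at points of $C$ tending to $a$. A closed set $C$ is *Clarke regular* at $a$ if all the vectors in $N_C(a)$ are regular normals.

PROPOSITION 2.2. (a) *If $a$ minimizes a function $h$ over $C$, and $h$ is differentiable at $a$, then $-\nabla h(a)$ is a regular normal to $C$ at $a$.*

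(b) *If $g$ is convex and finite at $a$, then $v\in\partial g(a)$ if and only if $g(x)\ge g(a)+\langle v,x-a\rangle$ for all $x$. In particular, for convex $C$ and $a\in C$, one has $v\in N_C(a)$ if and only if $\langle v,x-a\rangle\le0$ for all $x\in C$.*

*Proof.* For (a), note that $0\le h(x)-h(a)=\langle\nabla h(a),x-a\rangle+o(|x-a|)$ on $C$. In (b), a regular subgradient $v$ satisfies

$$t[g(x)-g(a)]\ge g(a+t(x-a))-g(a)\ge t\langle v,x-a\rangle+o(t)\quad\text{for } 0<t<1.$$

Dividing by $t$ and letting $t\downarrow0$ gives the inequality, which survives the limit in Definition 2.1. The converse is immediate. □

**3. Multipliers as directions of residuals.** At a feasible point $\bar x$ of $(\mathcal P)$, the sign conditions on $y\in\mathbb R^m$ are

$$y_i\ge0\ \text{ and }\ y_if_i(\bar x)=0\quad\text{for } i=1,\dots,s,\tag{3.1}$$

and the basic constraint qualification is

$$(\mathcal Q)\qquad y \text{ satisfies (3.1)},\quad -\sum_{i=1}^m y_i\nabla f_i(\bar x)\in N_X(\bar x)\quad\Longrightarrow\quad y=0.$$

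Let $L(x,y)=f_0(x)+\langle y,F(x)\rangle$ and $Y=\mathbb R^s_+\times\mathbb R^{m-s}$.

THEOREM 3.1 ([1, Theorem 4.2]). *Let $\bar x$ be locally optimal in $(\mathcal P)$ and satisfy $(\mathcal Q)$. Then for some $\bar y\in Y$,*

$$-\nabla_xL(\bar x,\bar y)\in N_X(\bar x),\qquad \nabla_yL(\bar x,\bar y)\in N_Y(\bar y).$$

*Proof.* With $[t]_+=\max\{t,0\}$, form the residual vector

$$r^k(x)=\big([f_0(x)-f_0(\bar x)+1/k]_+,\ [f_1(x)]_+,\dots,[f_s(x)]_+,\ f_{s+1}(x),\dots,f_m(x)\big).$$

The function $|r^k(x)|+|x-\bar x|^2$ is continuous with bounded level sets, so it has a minimizer $x^k$ over $X$. Its value at $\bar x$ is $1/k$, hence $|x^k-\bar x|^2\le1/k$. For large $k$, local optimality then forces $r^k(x^k)\ne0$, since otherwise $x^k$ would be feasible with $f_0(x^k)<f_0(\bar x)$.

Let $(y_0^k,\dots,y_m^k)=r^k(x^k)/|r^k(x^k)|$. Because $[t]_+^2$ has derivative $2[t]_+$, the function being minimized is differentiable at $x^k$. By Proposition 2.2(a),

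$$-\sum_{i=0}^m y_i^k\nabla f_i(x^k)-2(x^k-\bar x)\quad\text{is a regular normal to } X \text{ at } x^k.$$

A cluster point $(y_0,\dots,y_m)$ of these unit vectors therefore satisfies $-\sum_{i=0}^m y_i\nabla f_i(\bar x)\in N_X(\bar x)$. The form of $r^k$ gives $y_0\ge0$ and (3.1), so $(\mathcal Q)$ implies $y_0>0$. Take $\bar y=(y_1,\dots,y_m)/y_0$. This gives the first relation. The second holds because $\langle F(\bar x),y'-\bar y\rangle=\langle F(\bar x),y'\rangle\le0$ for all $y'\in Y$. □

The proof in [1] belongs to the quadratic penalty tradition of McShane [4], as does that of Bertsekas and Ozdaglar [5], who also allow a closed set $X$. Very short penalty proofs without such a set have been given by Brinkhuis and Protasov [6] for equations, and by Haeser and Santos [7], [8] for equations and conic constraints.

The standard penalty argument first confines the problem to a compact neighborhood. It then shows by a separate compactness argument that the penalized minimizers approach $\bar x$, and finally it deals with multiplier estimates that may be unbounded. Above, the minimization is over all of $X$, convergence is read from one inequality, and the estimates have length one from the start.

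These economies are due to Mordukhovich. Minimizing an unsquared distance plus $|x-\bar x|^2$ is his method of metric approximations [2], [3], familiar from the proof of the extremal principle in [9, Theorem 2.8]. Aiming at an objective level slightly below the optimum is also the opening move of Clarke [10], who continues with Ekeland's principle.

**4. The general rule.** For $(\overline{\mathcal P})$, at a point $\bar x$ where $f$ is finite, the basic constraint qualification is

$$(\overline{\mathcal Q})\qquad y\in N_D(F(\bar x)),\quad -\nabla F(\bar x)^{\mathsf T}y\in N_X(\bar x)\quad\Longrightarrow\quad y=0.$$

A subgradient at $\bar x$ offers no local minimum to start from. It offers only inequalities at other points, each with its own error term. But an affine function lowered by $t/k$ clears an error $o(t)$ on a ball of small radius $t$. A quadratic that rises by $t/k$ over that radius has slope at most $2/k$ on the ball, *however small $t$ has to be*. The errors can therefore be absorbed in the same limit that produces the multipliers.

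THEOREM 4.1 ([1, Theorem 10.1, and the inclusion in Theorem 10.2]). *In $(\overline{\mathcal P})$, let $f(\bar x)$ be finite and let $(\overline{\mathcal Q})$ hold. Then for every $v\in\partial f(\bar x)$ there is a vector $\bar y$ with*

$$\bar y\in\partial\rho(F(\bar x)),\qquad v-\nabla f_0(\bar x)-\nabla F(\bar x)^{\mathsf T}\bar y\in N_X(\bar x).\tag{4.1}$$

*If $\bar x$ is locally optimal, this applies to $v=0$.*

*Proof.* Take regular subgradients $v^k\to v$ at points $a^k\to\bar x$ with $f(a^k)\to f(\bar x)$. By the definition of a regular subgradient, there is a radius $t_k\in(0,1/k]$ such that

$$\ell_k(x):=f(a^k)+\langle v^k,x-a^k\rangle-t_k/k\ <\ f(x)\quad\text{when } |x-a^k|\le t_k.\tag{4.2}$$

Let $E=\{(u,\alpha)\in\mathbb R^m\times\mathbb R\mid\alpha\ge\rho(u)\}$, a closed convex set, and let $G_k(x)=\big(F(x),\,\ell_k(x)-f_0(x)\big)$. Then (4.2) says that $G_k(x)\notin E$ when $x\in X$ and $|x-a^k|\le t_k$.

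The function

$$\varphi_k(x,w)=|G_k(x)-w|+\frac{|x-a^k|^2}{kt_k}$$

is continuous with bounded level sets, so it has a minimizer $(x^k,w^k)$ over $X\times E$. Its value at $x=a^k$, $w=\big(F(a^k),\rho(F(a^k))\big)$ is $t_k/k$. Hence

$$|x^k-a^k|\le t_k,\qquad 0<|G_k(x^k)-w^k|\le t_k/k,\tag{4.3}$$

where the strict inequality holds because $G_k(x^k)\notin E$. It follows that $x^k\to\bar x$, $\ell_k(x^k)\to f(\bar x)$, and $w^k\to(\bar u,\rho(\bar u))$, where $\bar u=F(\bar x)$.

By (4.3), $\varphi_k$ is differentiable at $(x^k,w^k)$. Let $(y^k,-\lambda_k)$ be the unit vector in the direction of $G_k(x^k)-w^k$. Proposition 2.2, applied in $x$ and in $w$ separately, shows that

$$\lambda_k\big[v^k-\nabla f_0(x^k)\big]-\nabla F(x^k)^{\mathsf T}y^k-\frac{2(x^k-a^k)}{kt_k}\quad\text{is a regular normal to } X \text{ at } x^k,$$

$$\big\langle(y^k,-\lambda_k),\,w-w^k\big\rangle\le0\quad\text{for all } w\in E.$$

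The fraction has length at most $2/k$ by (4.3). Passing to a subsequence on which $(y^k,\lambda_k)$ converges to a unit vector $(y,\lambda)$, we get

$$\lambda\big[v-\nabla f_0(\bar x)\big]-\nabla F(\bar x)^{\mathsf T}y\in N_X(\bar x),\tag{4.4}$$

$$\langle y,u-\bar u\rangle\le\lambda\big[\alpha-\rho(\bar u)\big]\quad\text{for all }(u,\alpha)\in E.\tag{4.5}$$

The choice $(u,\alpha)=(\bar u,\rho(\bar u)+1)$ gives $\lambda\ge0$. If $\lambda=0$, then $|y|=1$ and $y\in N_D(\bar u)$ by (4.5), so (4.4) contradicts $(\overline{\mathcal Q})$. Thus $\lambda>0$, and dividing (4.4) and (4.5) by $\lambda$ gives (4.1) for $\bar y=y/\lambda$.

The last assertion holds because $0$ is a regular subgradient at a local minimum. □

The route to this theorem in [1], written out there for Theorem 4.3 and indicated for Theorem 10.2, has four stages:

1. A regular subgradient is realized as the gradient of a smooth minorant, constructed by two integrations.
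2. The optimality condition is proved by penalization, with a convergence argument and a split into bounded and unbounded multipliers.
3. The constraint qualification is shown to persist at nearby points.
4. The multipliers at those points are taken through a further limit, with a second split into cases.

Rockafellar and Wets [11, Theorems 6.11, 6.14, 10.6] proceed similarly. The route in [9, §3.1] goes from the extremal principle to an approximate intersection rule, and from there by another limit to the exact rules.

The proof above has no counterpart of stages 1, 3 and 4, and (4.3) replaces the convergence argument in stage 2. It needs no intermediate calculus rule, variational principle or separation theorem, and it invokes $(\overline{\mathcal Q})$ once, at $\bar x$.

The rescaling has precedents. Kruger showed that the conclusion of the extremal principle needs only shifts that are small relative to the radius of a ball with a moving center; see Bui and Kruger [12] for this notion of approximate stationarity and its history. Condition (4.2) is of that kind. Mordukhovich and Phan [13] also work with shrinking neighborhoods. What we have not found elsewhere is the direct passage from Definition 2.1 to (4.1) through the single function $\varphi_k$.

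**5. Regularity and the converse.** When $X$ is regular, (4.1) describes the subgradients exactly.

COROLLARY 5.1. *Let $f(\bar x)$ be finite, let $(\overline{\mathcal Q})$ hold, and let $X$ be Clarke regular at $\bar x$. Then $v\in\partial f(\bar x)$ if and only if (4.1) holds for some $\bar y$, and every such $v$ is a regular subgradient.*

*Proof.* Theorem 4.1 gives one direction. Suppose (4.1) holds, and let $z$ be the normal vector appearing there, which is regular by hypothesis. For $x\in X$,

$$\begin{aligned}f(x)-f(\bar x)&\ge f_0(x)-f_0(\bar x)+\langle\bar y,F(x)-F(\bar x)\rangle\\&=\langle v-z,x-\bar x\rangle+o(|x-\bar x|)\ \ge\ \langle v,x-\bar x\rangle+o(|x-\bar x|).\end{aligned}$$

For $x\notin X$ the required inequality is trivial. □

The case $f_0=0$, $X=\mathbb R^n$ is the chain rule of [1, Corollary 10.3]. For $\rho=\delta_U$ with $U=\mathbb R^s_-\times\{0\}^{m-s}$, both $\partial\rho(F(\bar x))$ and $N_D(F(\bar x))$ consist of the vectors satisfying (3.1). Theorem 4.1 therefore contains Theorem 3.1. If also $f_0=0$, then $f$ is the indicator of the feasible set, and Theorem 4.1 and Corollary 5.1 give all of [1, Theorem 4.3].

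Theorem 10.2 of [1] is worded as an exact description of $\partial f(\bar x)$, with no regularity assumption on $X$. We have proved one inclusion in that generality and the other only under regularity. The second inclusion can in fact fail without it.

EXAMPLE 5.2. Let $X=\{x\in\mathbb R^2\mid x_1x_2=0\}$ and $\bar x=0$, so that $N_X(0)=X$. Take $f_0=0$, $F(x)=x_1$ and $\rho(u)=|u|$. Then $(\overline{\mathcal Q})$ holds because $D=\mathbb R$, and $v=(0,1)$ satisfies (4.1) with $\bar y=0$. However, a regular subgradient of $f$ at $(a,0)$ with $a\ne0$ has first component $\pm1$, while one at $(0,b)$ has second component $0$. No sequence of such vectors tends to $(0,1)$, so $(0,1)\notin\partial f(0)$.
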